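# Translation Invariant Refinable Kernels with an Arbitrary Refinement Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel $K$ on $\mathbb R^d$ is refinable with constant $\lambda$ if its reproducing kernel Hilbert space lies isometrically in that of $\lambda K(2\cdot,2\cdot)$. We ask which constants occur when $K(x,y)=k(x-y)$ and the space has a multiresolution analysis. Every real number $\lambda>1$ occurs, with an orthonormal basis of translates of an entire function $k$. For $\lambda\ne2^d$ we also determine how fast $k$ can decay: a regular majorant $\omega$ is attainable if and only if $\sum_n\min(\lambda,2^d)^n\omega(2^n)^2=\infty$. Consequently, a singular measure with an orthonormal basis of exponentials can have any regular rate of Fourier decay that is not square integrable.

**Keywords:** refinable kernels, translation invariant kernels, multiresolution analysis, wavelet-like reproducing kernels, spectral measures, Fourier decay

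## 1. Introduction

This paper concerns the constant that appears in the definition of a refinable kernel. We begin by recalling the notions of Xu and Zhang (2007). Let $K$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H_K$, let $\lambda>0$, and set
$$K_n(x,y):=\lambda^nK(2^nx,2^ny),\qquad n\in\mathbb Z.$$
The kernel is *refinable with constant* $\lambda$ if $\mathcal H_K$ is a subspace of $\mathcal H_{K_1}$ with the same inner product. In that case $\mathcal H_{K_1}=\mathcal H_K\oplus\mathcal H_G$, where $G:=K_1-K$ is the *wavelet-like kernel*. The space $\mathcal H_K$ has a *multiresolution analysis* if, in addition, $\bigcap_n\mathcal H_{K_{-n}}=\{0\}$ and $K_{\mathcal Z}:=\{K(\cdot,z):z\in\mathcal Z\}$ is a Riesz basis for $\mathcal H_K$ for some countable set $\mathcal Z$ of *nodes*.

One expects $\lambda$ to count how many basis functions replace each old one when the scale is halved. The known translation invariant examples support this view. Xu and Zhang (2007, Theorem 31) obtained $\lambda=2^d$ when $\mathcal Z=\mathbb Z^d$ and the kernel has a Fourier density that is continuous at the origin. Sinc kernels in fewer variables give $\lambda=2,4,\dots,2^{d-1}$. For other dilations, the Cantor measure of Jorgensen and Pedersen (1998) and the fractal wavelets of Dutkay and Jorgensen (2006) lead to a number of digits. Xu and Zhang (2009) studied refinement of general translation invariant kernels. To our knowledge, the following question has not been raised: *which constants $\lambda$ can a translation invariant kernel with a multiresolution analysis have?*

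We show that every $\lambda>1$ occurs, even with an orthonormal basis $K_{\mathcal Z}$. Irrational values and values above $2^d$ are included. What distinguishes $2^d$ is the decay of $K(x,y)=k(x-y)$. Our main result, Theorem 10, states that for $\lambda\neq2^d$ and a regular decreasing $\omega$, the bound $|k(x)|\le C\omega(|x|)$ is attainable exactly when
$$\sum_{n\ge0}\min(\lambda,2^d)^n\,\omega(2^n)^2=\infty.\tag{1}$$
Translates of $G$ can be made to form an orthogonal basis for $\mathcal H_G$ at the same time.

The result also bears on *spectral measures*, those whose $L^2$ space has an orthogonal basis of exponentials. Lai, Shi and Xie (2026) recently constructed spectral Salem measures of every dimension in $(0,d]$, which gives Fourier decay of every order below $d/2$. Without spectrality, the theorem of Ivashev-Musatov (1957), see also Körner (1977), says that singular measures on the circle can obey any sufficiently regular majorant that is not square summable. Corollary 12 shows that singular spectral measures reach this limit in every dimension. For example, they can decay like $|x|^{-d/2}(\log|x|)^{-1/2}$. Unlike Lai, Shi and Xie, we do not prescribe the dimension of the support.

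Our measure is built by repeatedly multiplying a smooth density by rapidly oscillating factors, a device familiar from Körner (1977) and Kaufman (1981). The difficulty is that a single measure on an annulus must serve all dyadic scales at once, while the exponentials must be both orthogonal and complete.

There are five further sections. Section 2 proves that (1) is necessary. Section 3 constructs the oscillating factors, and Section 4 uses them to enlarge a finite set of nodes. Section 5 contains the main theorem and its corollaries. Section 6 discusses sampling formulas and the questions that remain.

## 2. Necessary Conditions

Write $e_x(t):=e^{i(x,t)}$, and $\check\mu(x):=\int e_x\,d\mu$ for a measure or an integrable function $\mu$. By Bochner's theorem, a nonzero continuous translation invariant kernel has the form
$$K(x,y)=k(x-y),\qquad k=\check\mu,\tag{2}$$
with $\mu$ a nonzero finite positive measure. The space $\mathcal H_K$ consists of the functions $x\mapsto\int fe_x\,d\mu$, with norm $\|f\|_{L^2(\mu)}$. Hence $K_{\mathcal Z}$ is a Riesz basis for $\mathcal H_K$ if and only if $\{e_z:z\in\mathcal Z\}$ is one for $L^2(\mu)$, with the same bounds. In this section we use only the resulting frame inequality
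$$c\|f\|^2\le\sum_{z\in\mathcal Z}|(f,e_z)|^2\le C\|f\|^2,\qquad f\in L^2(\mu).\tag{3}$$

The first lemma is essentially due to Xu and Zhang (2007, 2009).

**Lemma 1** *The kernel (2) is refinable with constant $\lambda$ if and only if there is a Borel set $E$ such that $\lambda^{-1}\mu(2B)=\mu(B\cap E)$ for all Borel sets $B$.*

**Proof** By dilation, refinability means that $\mathcal H_{K_{-1}}$ lies isometrically in $\mathcal H_K$. The measure of $K_{-1}$ is $\mu'(B):=\lambda^{-1}\mu(2B)$, so the condition is sufficient. Conversely, if $K$ is refinable then $K-K_{-1}$ is a kernel, whence $\mu'=g\mu$ with $0\le g\le1$. The squared norms of $K_{-1}(\cdot,0)$ in the two spaces are $\int g\,d\mu$ and $\int g^2d\mu$. They are equal, so $g$ is an indicator function. ∎

The next proof uses the translation argument of Dutkay and Lai (2014).

**Proposition 2** *If the kernel (2) is refinable with constant $\lambda\ne2^d$ and (3) holds, then $\mu$ is singular.*

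**Proof** Let $m$ be the density of the absolutely continuous part of $\mu$, chosen to vanish on a null set carrying the singular part. Put $\kappa:=2^d/\lambda$. By Lemma 1, $m(t/2)=\kappa m(t)$ for almost every $t$ with $m(t)>0$.

Suppose that $0<a\le m\le2a$ on a set $B$ of positive Lebesgue measure. For each $n$, choose $\tau$ such that $F:=B\cap(2^{-n}B-\tau)$ has positive Lebesgue measure. Let $f_1:=1_F/m$ and $f_2:=1_{F+\tau}/m$, both taken to be zero where $m=0$. Then $|(f_1,e_z)|=|(f_2,e_z)|$ for all $z$. By (3), the ratio $\|f_1\|^2/\|f_2\|^2$ is bounded above and below independently of $n$. This ratio lies between $\kappa^n/2$ and $2\kappa^n$, which contradicts $\kappa\ne1$. ∎

We now combine this with counting arguments of the kind used by Dutkay et al. (2011), He et al. (2013) and Iosevich et al. (2022).

**Theorem 3** *Let $K$ be given by (2), and suppose that $\mathcal H_K$ has a multiresolution analysis with constant $\lambda$. Then $\lambda>1$. If $\lambda\ne2^d$ and $|k(x)|\le C\omega(|x|)$ with $\omega$ nonincreasing, then (1) holds.*

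**Proof** Taking $B=\mathbb R^d$ in Lemma 1 gives $\lambda\ge1$. If $\lambda=1$, then $E$ has full measure and $K_{-n}=K$ for all $n$, which is excluded.

Choose $R$ with $\mu(\{|t|\le R\})>0$, and let $B_n:=\{|t|\le2^{-n}R\}$. Lemma 1 gives $\mu(B_n)\ge\lambda^{-n}\mu(B_0)$. For $f:=e_x1_{B_n}$ and $|z-x|\le2^n/R$ we have $|(f,e_z)|\ge\mu(B_n)/2$. By (3), every ball of radius $2^n/R$ contains at most $C\lambda^n$ nodes. Covering by balls of this radius, or of radius $1/R$, we find that every ball of radius $2^n$ contains at most $C\min(\lambda,2^d)^n$ nodes.

Suppose that (1) fails. Then the sum of $|k(x-z)|^2$ over nodes with $|z-x|>2^n$ tends to zero uniformly in $x$. The lower bound in (3), applied to $e_x$, shows that every ball of some fixed radius contains a node. Hence, for small $r$, at least $cr^{-d}$ nodes satisfy $|z|\le1/r$. For these nodes and any ball $B$ of radius $r$, we have $|(1_B,e_z)|\ge\mu(B)/2$. Now (3) yields $\mu(B)\le Cr^d$. Thus $\mu$ is absolutely continuous, contrary to Proposition 2. ∎

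## 3. Bounded Polynomials with Small Coefficients

From now on $\lambda>1$, $\lambda\ne2^d$ and $\alpha:=\log_2\lambda$. A function $\omega:[0,\infty)\to(0,1]$ is *admissible* if $\omega(0)=1$, $\omega$ is nonincreasing, and $(1+r)^\gamma\omega(r)$ is nondecreasing for some $\gamma\in[0,\alpha)$. Writing $\omega(x)$ for $\omega(|x|)$, we then have
$$\omega(y)\le(1+|x-y|)^\gamma\omega(x),\qquad\omega(x/a)\le a^\gamma\omega(x)\quad(a\ge1).\tag{4}$$

In Sections 3 and 4 we fix an admissible $\omega$ satisfying (1), and a number $\rho\in\{0,1/\lambda\}$. The value $1/\lambda$ will serve for $K$ and the value $0$ for $G$. Put $p_0:=1-\rho$ and $p_n:=(1-\rho)\rho^n$ for $n\ge1$. We speak of the *exact case* when
$$\rho=0,\quad\text{or}\quad\alpha>d,\quad\text{or}\quad\limsup_{r\to\infty}r^\alpha\omega(r)^2=\infty.$$

A *polynomial* is a finite sum $h=\sum_j\hat h(j)e_j$ with frequencies in some lattice $2^{-L}\mathbb Z^d$. Its norms $\|h\|_p$, inner products $\langle h,h'\rangle$ and convolutions refer to normalized Lebesgue measure on a period cube. For $s\ge1$ we set
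$$[h]_s:=\max_j\frac{|\hat h(j)|}{\omega(sj)},\qquad\|h\|_{(s)}:=\|h\|_\infty+[h]_s.$$
Let $\Gamma_0:=6\mathbb Z\times\mathbb Z^{d-1}$ and $\Gamma_1:=(1,0,\dots,0)+\Gamma_0$. Comparing first coordinates shows that
$$\text{the sets }\pm2^n\Gamma_1\ (n\in\mathbb Z)\text{ are pairwise disjoint and meet no }2^m\Gamma_0\ (m\in\mathbb Z).\tag{5}$$

We shall use the inequality of Šidák (1967): centered jointly Gaussian real variables $\xi_i$ satisfy $\Pr(\max_i|\xi_i|\le1)\ge\prod_i\Pr(|\xi_i|\le1)$. This way of applying it goes back to Gluskin (1989).

**Lemma 4** *There is $c_0=c_0(d)\in(0,1)$ with the following property. Let $B=b+T\{0,\dots,n-1\}^d$, where $b\in\mathbb Z^d$ and $T,n\in\mathbb N$. Let $q:=n^d$, and let $U$ be a polynomial with $\|U\|_2\le1$. Then some polynomial $P$ with real coefficients and frequencies in $B$ satisfies*
$$\|P\|_\infty\le1,\qquad\|P\|_2\ge c_0,\qquad\max_j|\widehat{PU}(j)|\le q^{-1/2}.$$

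**Proof** Let $P_0:=q^{-1/2}\sum_lg_le_l$, where $l\in\{0,\dots,n-1\}^d$ and the $g_l$ are independent standard Gaussian variables. Put $P:=e_bP_0(T\cdot)$. By Bernstein's inequality, $\|P_0\|_\infty$ is at most twice the maximum of $|P_0|$ on the uniform grid of $(8dn)^d$ points in the period cube.

Let the $\xi_i$ be the real and imaginary parts of the values of $4P_0$ on this grid and of the numbers $2q^{1/2}\widehat{PU}(j)$. If all $|\xi_i|\le1$, the first and third conclusions hold. The variances of the $\xi_i$ sum to at most $16(8d)^dq+4q$.

Every centered Gaussian variable satisfies $\Pr(|\xi|\le1)\ge e^{-C\operatorname{Var}\xi}$. This follows from Chebyshev's inequality for small variance and from the form of the density otherwise. By Šidák's inequality, all $|\xi_i|\le1$ with probability at least $e^{-C_dq}$. On the other hand, $\Pr(\|P\|_2<c_0)$ is at most $(2\pi)^{-q/2}$ times the volume of a ball of radius $c_0\sqrt q$ in $\mathbb R^q$, hence at most $(c_0\sqrt e)^q$. It suffices to take $c_0\sqrt e<e^{-C_d}$. ∎

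We combine these polynomials over many scales, damping each by the room left by its predecessors. A similar idea underlies the construction of inner functions by Aleksandrov (1982).

**Lemma 5** *There are $c_1=c_1(d)\in(0,1)$ and an unbounded set of positive integers $s$ for which the following holds. For each such $s$ there are a finite set $J\subset\Gamma_1$ and a polynomial $Q$ with real coefficients and frequencies in $\Gamma_1$ such that, as $s\to\infty$:*

*(a) $\|Q\|_\infty\le1$, $\ \sum_{j\in J}|\hat Q(j)|^2\ge c_1$ and $[Q]_s\to0$.*

*(b) In the exact case, $J\cup(J-J)\subset[-D,D]^d$ for some $D=D(s)\ge1$ with*
$$\Delta:=\sum_{2^n>s}p_n\min(2^n/s,D)^d\to0.$$

*(c) Outside the exact case, the matrix indexed by $J$ with zero diagonal and other entries $|s(j-j')|^{-\alpha}$ tends to zero in operator norm.*

**Proof** Let $N_i:=32^i$. Suppose that $s$, a finite set $I\subset\mathbb N$ and integers $1\le n_i\le N_i$ are given. Put $q_i:=n_i^d$, $T_i:=6\lfloor N_i/n_i\rfloor$ and
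$$B_i:=(6N_i+1,0,\dots,0)+T_i\{0,\dots,n_i-1\}^d,\qquad J:=\bigcup_{i\in I}B_i,$$
$$W:=\sum_{i\in I}q_i\omega(sN_i)^2,\qquad m_i:=\frac{c_0^2\,q_i\omega(sN_i)^2}{4W}.$$
Start with $Q=0$ and go through $I$ in increasing order. At the index $i$, put $U_i:=1-|Q|^2$, take $P_i$ from Lemma 4 for $B_i$ and $U_i$, and replace $Q$ by $Q+\sqrt{m_i}P_iU_i$.

Since $x+(1-x^2)/2\le1$, the bound $\|Q\|_\infty\le1$ persists. By induction, the frequencies of $U_i$ lie in $\Gamma_0\cap[-N_i,N_i]^d$, and those of $P_iU_i$ lie in $\Gamma_1\cap\{5N_i\le|j|_\infty\le13N_i\}$. The latter sets are disjoint, so $\|Q\|_2^2\le\sum m_i=c_0^2/4$ throughout. For the final $Q$ we get
$$\langle Q,P_i\rangle=\sqrt{m_i}\,\langle|P_i|^2,U_i\rangle\ge\sqrt{m_i}\,c_0^2/2.$$
The Cauchy–Schwarz inequality on each $B_i$ gives $\sum_J|\hat Q(j)|^2\ge c_0^6/16=:c_1$. The coefficients of the $i$-th summand are at most $\omega(sN_i)/\sqrt W$ in modulus, so $[Q]_s\le CW^{-1/2}$ by (4). It remains to arrange $W\to\infty$ together with (b) or (c).

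Suppose first that $\rho=0$ or $\alpha>d$, and take $n_i=N_i$. For every $s$, condition (1) and the monotonicity of $\omega$ allow us to choose $I$ with $W\ge s$. For any $D$, we have $\Delta=0$ if $\rho=0$, and $\Delta=O(s^{-\alpha})$ if $\alpha>d$.

Suppose next that $\alpha<d$ and that $u:=r^\alpha\omega(r)^2\to\infty$ along a sequence of $r$. Use one block, with $n_i=N_i=N$ and $N^d\asymp r^\alpha u^{-1/2}$. Since $u\le r^\alpha$, we have $N\to\infty$, and also $s:=\lfloor r/N\rfloor\to\infty$. Then $W\ge cu^{1/2}$. With $D=24N$, summing two geometric series gives $\Delta\le CD^d(sD)^{-\alpha}\le Cu^{-1/2}$.

In the remaining case $\alpha<d$, and we take $n_i=\lceil N_i^{\alpha/d}\rceil$. Again (1) provides $I$ with $W\ge s$. For $j\in B_i$,
$$\sum_{j'\in B_i\setminus\{j\}}|j-j'|^{-\alpha}\le CT_i^{-\alpha}n_i^{d-\alpha}\le C.$$
Distinct blocks $B_i$ and $B_{i'}$ are at distance at least $\max(N_i,N_{i'})$. Therefore
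$$\sum_{i'\in I}\ \sum_{j'\in B_{i'}\setminus\{j\}}|j-j'|^{-\alpha}N_{i'}^{-\alpha/2}\le CN_i^{-\alpha/2}\sum_{i'}32^{-\alpha|i-i'|/2}\le CN_i^{-\alpha/2}.$$
By the Schur test, the matrix in (c) has norm $O(s^{-\alpha})$. ∎

## 4. Enlarging a Finite Set of Nodes

Let $A:=\{1<|t|<2\}$ and $A_L:=\bigcup_{n=0}^L2^{-n}A$. For $w\in C_c^\infty(A)$, possibly complex valued, define
$$(f,g)_w:=\sum_{n\ge0}p_n\int f(2^{-n}t)\overline{g(2^{-n}t)}\,w(t)\,dt.\tag{6}$$
A *density* is an even nonnegative $w\in C_c^\infty(A)$ of integral one. For a density, (6) is the inner product of the $L^2$ space of a probability measure, with norm $\|\cdot\|_w$.

A function is *hermitian* if $f(-t)=\overline{f(t)}$. A *test function of depth* $L$ is a hermitian element of $C_c^\infty(A_L)$, and for it we put
$$\|f\|_*:=\sum_{n=0}^L\sup_{t\in A}|f(2^{-n}t)|.$$
If $f$ and $g$ are exponentials or test functions, there is a smooth real even function $\varphi$ such that $(f,g)_w=\int\varphi w$ for all densities $w$. We can therefore keep finitely many inner products fixed by keeping finitely many such integrals fixed.

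Below, $s$ runs through the integers of Lemma 5, and $J,Q,D$ are as there. Constants and $o(1)$ terms may depend on data fixed before $s$. They are uniform in the polynomials called $h$ or $H$.

We record two elementary estimates. Let $a\in C_c^\infty(A)$, and let $h$ be continuous with period $\ell$ in each variable. Then $\int a(t)h(t/\tau)\,dt$ is the mean of $(R_\tau a)h$, where
$$R_\tau a(\theta):=(\ell\tau)^d\sum_{l\in\mathbb Z^d}a(\tau\theta+\tau\ell l).$$
This Riemann sum satisfies
$$\|R_\tau a\|_1\le C,\qquad\|R_\tau a-\check a(0)\|_\infty\le\begin{cases}C\tau,&\tau\le1,\\C\tau^d,&\tau>1.\end{cases}\tag{7}$$
In particular,
$$\int a(t)h(st)\,dt=\check a(0)\hat h(0)+O(1/s)\|h\|_1.\tag{8}$$
Next, if $h$ is a polynomial with frequencies in $2^{-L}\mathbb Z^d$, then (4) gives
$$\Big|\int a(t)h(st)e_{-x}(t)\,dt\Big|\le[h]_s\,\omega(x)\sum_{j\in2^{-L}\mathbb Z^d}(1+|sj-x|)^\gamma|\check a(sj-x)|\le C[h]_s\,\omega(x).\tag{9}$$
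The constants depend on $a$ only through bounds for finitely many derivatives.

In the exact case we need control of all the terms of (6) at once. For fixed $L$, let $\mathcal P$ be the space of polynomials with frequencies in $2^{-L}\mathbb Z^d\cap[-2D,2D]^d$.

**Lemma 6** *Assume the exact case, and fix $L$, $a\in C_c^\infty(A)$ and $z\in\mathbb R^d$. For each polynomial $h$ with frequencies in $2^{-L}\mathbb Z^d$ there is $E\in\mathcal P$ with $\|E\|_{(s)}\le o(1)\|h\|_{(s)}$ such that*
$$(e_z,e_{sj})_{a\,h(s\cdot)}=\sum_{n\ge0}p_n\,\check a(2^{-n}z)\,\hat h(2^{-n}j)+\hat E(j),\qquad j\in\mathbb Z^d\cap[-D,D]^d.$$

**Proof** Fix $\zeta\in C_c^\infty((-2,2)^d)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]^d$. Let $V\in\mathcal P$ have coefficients $\zeta(j/D)$. Then $\|V\|_\infty\le CD^d$, and $\|V\|_1\le C$ by Poisson summation.

The functions $a_n:=a\,e_{2^{-n}z}$ have derivatives bounded uniformly in $n$. With $\tau=2^n/s$ and $\ell=2^{L+1}\pi$, the $n$-th integral in $(e_z,e_{sj})_{a\,h(s\cdot)}$ is the $j$-th Fourier coefficient of $(R_\tau a_n)h(2^n\cdot)$. The formula therefore holds with
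$$E:=\sum_np_nE_n,\qquad E_n:=V*\big[(R_\tau a_n-\check a_n(0))\,h(2^n\cdot)\big].$$
By (7), $\|E_n\|_\infty$ is at most $C\tau\|h\|_\infty$ for $\tau\le1$, and at most $C\min(\tau,D)^d\|h\|_\infty$ for $\tau>1$. Lemma 5(b) gives $\|E\|_\infty\le o(1)\|h\|_\infty$.

For the coefficients we have
$$\hat E_n(j)=\zeta(j/D)\sum_{j'\ne2^{-n}j}\hat h(j')\,\check a_n(sj'-2^{-n}sj).$$
Estimating as in (9) with $x=2^{-n}sj$, and using (4), we get $[E_n]_s\le C2^{n\gamma}[h]_s$. For fixed $n$, the arguments of $\check a_n$ are distinct nonzero points of $2^{-n-L}s\mathbb Z^d$, so the same estimate gives $[E_n]_s\le o(1)[h]_s$. Since $\sum p_n2^{n\gamma}<\infty$, dominated convergence yields $[E]_s\le o(1)[h]_s$. ∎

The basic step adds the nodes $sJ$ and makes their exponentials correlate with a given function $f$.

**Proposition 7** *Let $w$ be a density, $Z\subset\mathbb Z^d$ a finite set, and $\mathcal F$ a finite set of smooth real even functions. Let $f$ be a test function of depth $L$ with $(f,e_z)_w=0$ for $z\in Z$, and let $\varepsilon>0$ satisfy $\varepsilon\|f\|_*\le1/4$. For large $s$ there is a density $w_s$, with $w/4\le w_s\le2w$, such that:*

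*(a) $\int\varphi w_s=\int\varphi w$ for $\varphi\in\mathcal F$.*

*(b) $\sup_x|\check w_s(x)-\check w(x)|/\omega(x)\to0$.*

*(c) For fixed $n\ge0$ and a fixed smooth $g$, the integral $\int g(2^{-n}t)\overline{h(2^{-n}st)}\,w_s(t)\,dt$ equals*
$$\overline{\hat h(0)}\int g(2^{-n}t)w(t)\,dt+o(1)\|h\|_1$$
*if $h$ has frequencies in $\Gamma_0$, and equals*
$$\varepsilon\langle Q,h\rangle\int(g\bar f)(2^{-n}t)w(t)\,dt+o(1)\|h\|_1$$
*if $h$ has frequencies in $\Gamma_1$.*

*(d) The matrices $[(e_{sj},e_{sj'})_{w_s}-\delta_{j,j'}:j,j'\in J]$ and $[(e_z,e_{sj})_{w_s}:z\in Z,j\in J]$ tend to zero in operator norm. In the exact case they are zero.*

**Proof** Set
$$u_s(t):=1+2\varepsilon\operatorname{Re}\sum_{n=0}^Lf(2^{-n}t)\overline{Q(2^{-n}st)}.$$
This function is even, and $1/2\le u_s\le3/2$ on $A$. We shall take $w_s:=(u_s+v_s)w$, where $v_s$ is smooth, real and even, and tends to zero uniformly on $A$.

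Any such choice gives the bounds on $w_s$ and property (c). Indeed, apply (8) to each term of $u_s$. By (5), the only means that can be nonzero are those displayed in (c). The contribution of $v_s$ is $o(1)\|h\|_1$, by (8) applied to $|h(2^{-n}\cdot)|$.

Let $\varphi_1,\dots,\varphi_m$ be an orthonormal basis of the real span of $\mathcal F\cup\{1\}$ in $L^2(w\,dt)$. The Gram matrix of $\{e_z:z\in Z\}$ in that space is real and invertible. Hence there are real linear combinations $g_z$ of these exponentials with
$$p_0\int e_{z'}\overline{g_z}\,w=\delta_{z,z'},\qquad z,z'\in Z.\tag{10}$$

*The exact case.* Let $J_0:=(J-J)\setminus\{0\}$. For a smooth real even $v$ define
$$\mathcal Tv:=\Big(\big(\textstyle\int\varphi_ivw\big)_i,\ \big((1,e_{sj})_{vw}\big)_{j\in J_0},\ \big((e_z,e_{sj})_{vw}\big)_{z\in Z,\,j\in J}\Big).$$
It belongs to the space $Y$ of triples $y=(b,y^*,(y^z)_{z\in Z})$, where $b\in\mathbb R^m$, $y^*$ is a real even sequence on $J_0$, and each $y^z$ is a real sequence on $J$. Properties (a) and (d), together with $\int w_s=1$, will follow from
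$$\mathcal T(u_s+v_s)=y_0:=\Big(\big(\textstyle\int\varphi_iw\big)_i,0,0\Big).\tag{11}$$
Give each sequence the least norm $\|H\|_{(s)}$ of an $H\in\mathcal P$ whose coefficients extend it. Let $\|y\|$ be the sum of these norms and $|b|$.

The polynomials $Q(2^{-n}\cdot)$ satisfy $[Q(2^{-n}\cdot)]_s\le[Q]_s$, so they are bounded in $\|\cdot\|_{(s)}$. Apply Lemma 6 to each term of $u_sw$. By (5), the main terms vanish in the second component of $\mathcal Tu_s$. In the third they add up to $\varepsilon\hat Q(j)(e_z,f)_w=0$. Using (8) for the first component, we obtain
$$\|\mathcal Tu_s-y_0\|\to0.\tag{12}$$

We next construct an approximate right inverse of $\mathcal T$. Restricting the coefficients of a polynomial to a coset of $\Gamma_0$ amounts to averaging unimodular multiples of its translates, so it does not increase $\|\cdot\|_{(s)}$. Taking real parts or even parts of the coefficients does not increase this norm either. Deleting the constant term at most doubles it.

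Thus $y^*$ and $y^z$ extend to polynomials $H^*,H^z\in\mathcal P$ with real coefficients and norms at most $2\|y\|$. Here $H^*$ is even with frequencies in $\Gamma_0\setminus\{0\}$, and $H^z$ has frequencies in $\Gamma_1$. Define the real even function
$$v_y(t):=\sum_ib_i\varphi_i(t)+\frac{H^*(st)-\rho H^*(2st)}{1-\rho}+2\operatorname{Re}\sum_{z\in Z}\overline{g_z(t)}H^z(st).\tag{13}$$

Apply (8) and Lemma 6 to the terms of $v_yw$, noting that $\|H^*(2\cdot)\|_{(s)}\le2^\gamma\|H^*\|_{(s)}$. The first component of $\mathcal Tv_y$ has main term $b$. By (5), only the middle term of (13) contributes a main term to the second component, namely
$$\sum_{n\ge0}\rho^n\big(\widehat{H^*}(2^{-n}j)-\rho\widehat{H^*}(2^{-n-1}j)\big)=\widehat{H^*}(j).$$
In the third component, only the terms $\overline{g_{z'}}H^{z'}(s\cdot)$ contribute, and only for $n=0$. By (10) they give $\widehat{H^z}(j)$. Hence $\|\mathcal Tv_y-y\|\le\|y\|/2$ for all $y\in Y$ once $s$ is large.

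Set $y_1:=y_0-\mathcal Tu_s$, $y_{l+1}:=y_l-\mathcal Tv_{y_l}$ and $v_s:=\sum_{l\ge1}v_{y_l}$. The series converges in a finite dimensional space, and its sum solves (11). By (12), $v_s$ has the form (13) with $|b|$, $\|H^*\|_{(s)}$ and $\|H^z\|_{(s)}$ tending to zero. Thus $v_s\to0$ uniformly on $A$. Property (b) follows from (9) and $[Q]_s\to0$.

*The remaining case.* Take $v_s:=\sum b_i\varphi_i$ with $b_i:=\int\varphi_i(1-u_s)w$. These numbers tend to zero by (8). Then $w_s$ is a density, (a) holds, and (b) follows as before.

To prove (d), let $H$ have frequencies in $J$ and $\|H\|_2=1$. Put $I_n:=\int|H(2^{-n}st)|^2w_s(t)\,dt$. By (c), $I_n\to1$ for each fixed $n$. The rapid decay of $\check w$ gives $\sum_np_n|\check w(2^{-n}x)|\le C|x|^{-\alpha}$. Using $w_s\le2w$ and Lemma 5(c), we get for each $N$
$$\sum_{n>N}p_nI_n\le2\rho^{N+1}+C\sum_{j\ne j'}\frac{|\hat H(j)\hat H(j')|}{|s(j-j')|^\alpha}=2\rho^{N+1}+o(1).\tag{14}$$
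Therefore $\|H(s\cdot)\|_{w_s}\to1$ uniformly in $H$, which is the claim for the first matrix.

For $N\ge L$, the terms $n\le N$ of $(e_z,H(s\cdot))_{w_s}$ sum to $\varepsilon\langle Q,H\rangle(e_z,f)_w+o(1)=o(1)$, by (c). The other terms contribute at most the square root of (14). Letting $s$ and then $N$ tend to infinity proves the claim for the second matrix. ∎

To repeat the step, we need a substitute for $f$ that is orthogonal to the new exponentials as well.

**Lemma 8** *In Proposition 7, assume also that $\|f\|_w^2\le2$ and $\bar p:=p_0+\dots+p_L\ge1/2$. For large $s$ there are $\vartheta\in[0,4\varepsilon^2]$ and a test function $f'$ of depth $L$ such that $(f',e_z)_{w_s}=0$ for $z\in Z\cup sJ$,*
$$\|f'\|_*\le\|f\|_*+4(L+1)\varepsilon+o(1),\qquad\|f'\|_{w_s}^2=(1-\vartheta)\|f\|_w^2+o(1),$$
*and $(g,f')_{w_s}=(1-\vartheta)(g,f)_w+o(1)$ for each fixed test function $g$.*

**Proof** Choose an even $\chi\in C_c^\infty(A_L)$ with $0\le\chi\le1$ that equals one on $2^{-n}\operatorname{supp}w$ for $0\le n\le L$. Put
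$$\psi:=\chi Q(s\cdot),\qquad\kappa:=\varepsilon\|f\|_w^2/\bar p\le4\varepsilon,\qquad\vartheta:=\varepsilon\kappa\|Q\|_2^2,\qquad\tilde f:=f-\kappa\psi.$$
For a fixed smooth $g$, Proposition 7(c) gives, up to errors $o(1)$,
$$(g,f)_{w_s}=(g,f)_w,\qquad(g,\psi)_{w_s}=\varepsilon\|Q\|_2^2(g,f)_w,\qquad\|\psi\|^2_{w_s}=\bar p\|Q\|_2^2.$$
Hence $\tilde f$ satisfies the three estimates of the lemma, and $(e_z,\tilde f)_{w_s}=o(1)$ for $z\in Z$. For $H$ with frequencies in $J$, the same result gives, up to errors $o(1)\|H\|_1$,
$$(f,H(s\cdot))_{w_s}=\varepsilon\|f\|_w^2\langle Q,H\rangle,\qquad(\psi,H(s\cdot))_{w_s}=\bar p\langle Q,H\rangle.$$
Thus every $F=\sum_{z\in Z}b_ze_z+H(s\cdot)$ satisfies $|(F,\tilde f)_{w_s}|\le o(1)(|b|+\|H\|_1)$.

By (8) and (10),
$$p_0\int F\overline{g_z}\,w=b_z+o(1)\|H\|_1,\qquad\int|H(st)|w(t)\,dt=(1+o(1))\|H\|_1.$$
For large $s$ it follows that $|b|+\|H\|_1\le C\int|F|w\le4C\int|F|w_s$. So the functional $F\mapsto(F,\tilde f)_{w_s}$ has norm $o(1)$ on this finite dimensional subspace of $L^1(p_0w_s\,dt)$.

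By the Hahn–Banach theorem, each functional of norm at most $\delta$ on the subspace has the form $p_0\int F\bar\beta w_s$ with $|\beta|\le\delta$. Those given by $\beta\in C_c^\infty(A)$ with $|\beta|\le\delta$ form a dense convex subset of this closed ball. In finite dimension such a subset contains the open ball. Our functional is therefore represented by some $\beta\in C_c^\infty(A)$ with $\sup|\beta|=o(1)$. Since the numbers $(e_z,\tilde f)_{w_s}$ are real, we may replace $\beta$ by its hermitian part. Then $f':=\tilde f-\beta$ has all the required properties. ∎

One step captures a portion of $f$ of order $\varepsilon^2$, and the permissible $\varepsilon$ depends on $f$. The divergence of the harmonic series lets us capture a portion that depends only on $d$.

**Proposition 9** *Let $w,Z,\mathcal F$ be as in Proposition 7, and let $\delta>0$. Let $f$ be a test function with $\|f\|_w=1$ and $(f,e_z)_w=0$ for $z\in Z$. There are a density $w'$ with the same support as $w$ and a finite set $Z'\subset\mathbb Z^d\setminus Z$ such that:*

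*(a) $\int\varphi w'=\int\varphi w$ for $\varphi\in\mathcal F$, and $|\check w'-\check w|\le\delta\omega$.*

*(b) The Gram matrix of $\{e_z:z\in Z\cup Z'\}$ for $w'$ is within $\delta$, in operator norm, of the direct sum of the Gram matrix of $\{e_z:z\in Z\}$ for $w$ and an identity matrix. In the exact case the two are equal.*

*(c) $\sum_{z\in Z'}|(f,e_z)_{w'}|^2\ge c_2:=c_1/320$.*

**Proof** Choose $L$ so that $f$ has depth $L$ and $p_0+\dots+p_L\ge1/2$. Choose $0<\eta\le1/8$ with
$$\eta\|f\|_*+10(L+1)\eta^2\le1/4.$$
Put $\varepsilon_l:=\eta/\sqrt l$, and choose $M$ with $1/64\le\sum_{l\le M}\varepsilon_l^2\le1/32$.

Start from $w^1:=w$ and $f_1:=f$. For $l=1,\dots,M$, apply Proposition 7 and Lemma 8 to $w^l,f_l,\varepsilon_l$ and the current nodes. This gives $w^{l+1}$, $f_{l+1}$ and nodes $sJ$, which are new when $s$ is large. Before each step, enlarge $\mathcal F$ so that all inner products among $f$ and the current exponentials are preserved.

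As $M$ is fixed, the accumulated $o(1)$ terms can be made as small as we wish. This gives (a) and (b). It also gives, inductively,
$$\|f_l\|_*\le\|f\|_*+5(L+1)\sum_{i<l}\varepsilon_i\le\|f\|_*+10(L+1)\eta\sqrt l,\qquad\|f_l\|_{w^l}^2\le2.$$
Thus $\varepsilon_l\|f_l\|_*\le1/4$, and every step is legitimate. Since $\prod_{i\le M}(1-4\varepsilon_i^2)\ge7/8$, we can also keep $(f,f_l)_{w^l}\ge1/2$.

At step $l$, Proposition 7(c) shows for $H$ with frequencies in $J$ that
$$(f,H(s\cdot))_{w^{l+1}}=\varepsilon_l(f,f_l)_{w^l}\langle Q,H\rangle+o(1)\|H\|_2.$$
By Lemma 5(a), $\sum_{j\in J}|(f,e_{sj})_{w^{l+1}}|^2\ge c_1\varepsilon_l^2/5$ for large $s$. Later steps preserve these inner products, and summing over $l$ gives (c). ∎

## 5. Multiresolution Analysis with a Prescribed Constant

We are now ready for the main result.

**Theorem 10** *Let $\lambda>1$, $\lambda\ne2^d$, and let $\omega$ be admissible. There is a kernel (2) with $|k(x)|\le C\omega(|x|)$ whose space has a multiresolution analysis with constant $\lambda$ if and only if (1) holds. If (1) holds and $0<\delta<1$, the kernel can be chosen so that:*

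*(a) $\mu$ is an even, compactly supported, singular probability measure. In particular, $k$ is real and extends to an entire function of exponential type.*

*(b) For some $\mathcal Z\subset\mathbb Z^d$, the family $K_{\mathcal Z}$ is a Riesz basis for $\mathcal H_K$ with bounds $1-\delta$ and $1+\delta$. It is an orthonormal basis if $\lambda>2^d$ or $\limsup_{r\to\infty}r^{\log_2\lambda}\omega(r)^2=\infty$.*

*(c) For some $\mathcal Z'\subset\mathbb Z^d$, the functions $(\lambda-1)^{-1/2}G(\cdot,z/2)$, $z\in\mathcal Z'$, form an orthonormal basis for $\mathcal H_G$.*

**Proof** Necessity is Theorem 3, so assume (1). Choose a countable set of test functions that is uniformly dense among the test functions of each depth. List the pairs $(\rho,g)$, with $\rho\in\{0,1/\lambda\}$ and $g$ in this set, so that each pair occurs infinitely often. Begin with any density and two empty node sets $Z_0$ and $Z_{1/\lambda}$.

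At stage $l\ge1$, let $(\rho,g)$ be the listed pair and $w$ the current density. Use the inner product (6) for this $\rho$. Let $g'$ be $g$ minus its projection onto the span of $\{e_z:z\in Z_\rho\}$. It is hermitian, because the relevant inner products are real. If $\|g'\|_w=0$, we change nothing.

Otherwise we approximate $g'$. Test functions are dense in the real Hilbert space of hermitian $L^2$ functions. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence there is a test function $f$, orthogonal to $e_z$ for $z\in Z_\rho$, with
$$\|f\|_w=1,\qquad\big\|f-g'/\|g'\|_w\big\|_w\le c_3:=\sqrt{c_2/8}.$$
Apply Proposition 9 with tolerance $2^{-l}\delta$, and add the new nodes to $Z_\rho$. In doing so, choose $\mathcal F$ to preserve, for both values of $\rho$, all inner products among the exponentials and the functions $f,g$ used so far, including the present $f$ and $g$.

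Each of the two Gram matrices stays within $\delta$ of the identity, and equals it in the exact case. Let $\Pi$ be the projection onto the enlarged span. The Gram matrix has norm at most two, so $\|\Pi f\|\ge\sqrt{c_2/2}=2c_3$. It follows that $\|\Pi g'\|\ge c_3\|g'\|$. The distance from $g$ to the span is therefore multiplied by at most $\sqrt{1-c_3^2}$. Later stages do not alter the distance from $g$ to this finite span.

The densities have a common compact support in $A$, and their Fourier transforms converge uniformly. They thus converge weakly to an even probability measure $\nu$ on $A$. Since $\omega(r)\ge(1+r)^{-\gamma}$ and the initial density is smooth, Proposition 9(a) gives $|\check\nu|\le C\omega$. For each $\rho$ define
$$\nu_\rho(B):=\sum_{n\ge0}p_n\,\nu(2^nB).$$
Every preserved inner product passes to $L^2(\nu_\rho)$. Hence the final system $\{e_z:z\in Z_\rho\}$ has Riesz bounds $1\pm\delta$ there, and is orthonormal in the exact case. Its closed span contains every listed $g$, and these functions span a dense subspace. The system is therefore complete.

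Let $\mu:=\nu_{1/\lambda}$, $\mathcal Z:=Z_{1/\lambda}$ and $\mathcal Z':=Z_0$, and define $K$ by (2). Then
$$k(x)=(1-\lambda^{-1})\sum_{n\ge0}\lambda^{-n}\check\nu(2^{-n}x),\tag{15}$$
so $|k|\le C\omega$ by (4) and $2^\gamma<\lambda$. Moreover $\lambda^{-1}\mu(2B)=\mu(B\cap\{|t|<1\})$, and $K$ is refinable by Lemma 1.

The space $\mathcal H_{K_{-n}}$ corresponds to the elements of $L^2(\mu)$ that vanish outside $\{|t|<2^{1-n}\}$. Since $\mu(\{0\})=0$, these spaces have trivial intersection. We have obtained a multiresolution analysis satisfying (b), and Proposition 2 completes (a). Finally, (15) gives $G(x,y)=(\lambda-1)\check\nu(2(x-y))$. As $\{e_z:z\in\mathcal Z'\}$ is an orthonormal basis for $L^2(\nu_0)=L^2(\nu)$, statement (c) follows. ∎

The question of the introduction now has a complete answer.

**Corollary 11** *The constants of the kernels (2) whose spaces have a multiresolution analysis are exactly the numbers $\lambda>1$, and each occurs with an orthonormal basis $K_{\mathcal Z}$. For $\lambda\ne2^d$, put $\sigma:=\min(\log_2\lambda,d)$. Among such kernels with constant $\lambda$, the decay $k(x)=O(|x|^{-\beta})$ at infinity is attainable if and only if $\beta\le\sigma/2$. The decay $k(x)=O(|x|^{-\sigma/2}(\log|x|)^{-a})$ is attainable if and only if $a\le1/2$.*

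**Proof** For the first statement use Theorem 3, the sinc kernel when $\lambda=2^d$, and Theorem 10 with $\omega=1$ otherwise. The restrictions on $\beta$ and $a$ follow from Theorem 3. For large $R$, the function
$$\omega(r):=(1+r)^{-\sigma/2}\left(\frac{\log R}{\log(R+r)}\right)^{1/2}$$
is admissible and satisfies (1). It gives all the stated rates. ∎

Taking $\lambda$ large yields an Ivashev-Musatov theorem for spectral measures.

**Corollary 12** *Let $\omega$ be positive and nonincreasing on $[0,\infty)$, with $(1+r)^\gamma\omega(r)$ nondecreasing for some $\gamma\ge0$. There is a compactly supported singular spectral probability measure $\mu$ on $\mathbb R^d$ with $|\check\mu(x)|\le C\omega(|x|)$ if and only if $\int_{\mathbb R^d}\omega(|x|)^2dx=\infty$.*

**Proof** If the integral is finite, Plancherel's theorem makes $\mu$ absolutely continuous. Otherwise normalize $\omega(0)=1$ and take $\lambda>2^{\max(d,\gamma)}$. Then $\omega$ is admissible, and (1) is equivalent to the divergence of the integral. Theorem 10(a) and (b) provide the measure. ∎

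## 6. Discussion and Conclusions

When the basis in Theorem 10(b) is orthonormal, every $f\in\mathcal H_K$ obeys the sampling formulas
$$f(x)=\sum_{z\in\mathcal Z}f(z)k(x-z),\qquad\|f\|_{\mathcal H_K}^2=\sum_{z\in\mathcal Z}|f(z)|^2.$$
Applying them to $k(\cdot/2)$ gives the refinement equation
$$k(x/2)=\sum_{z\in\mathcal Z}k(z/2)\,k(x-z),\qquad\sum_{z\in\mathcal Z}|k(z/2)|^2=\lambda.$$
By Theorem 10(c), the functions $\lambda^{n/2}(\lambda-1)^{-1/2}G(2^n\cdot,z/2)$, with $n\le-1$ and $z\in\mathcal Z'$, form a second orthonormal basis for $\mathcal H_K$. The sampling and wavelet structure of the sinc kernel thus exists for every $\lambda>1$. These are existence results, and we make no claim about numerical use. In particular, the proof of Theorem 3 shows that the nodes must leave arbitrarily large holes whenever $\lambda\ne2^d$.

Two questions remain. First, if $\lambda<2^d$, condition (1) holds and $r^{\log_2\lambda}\omega(r)^2$ is bounded, we obtain Riesz bounds arbitrarily close to one, but we do not know whether $K_{\mathcal Z}$ can be exactly orthonormal. Second, our nodes are not required to satisfy $2\mathcal Z\subset\mathcal Z$, which would allow samples to be reused after refinement. We do not know which constants occur under that additional condition.
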